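\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Rp}{\mathbb{R}^n_{+}}
\newcommand{\Rpp}{\mathbb{R}^n_{++}}
\newcommand{\xbar}{\bar{x}}

\title{\bf Global stability of Michaelis--Menten networks\\ by Jensen's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Answering a question of Blanchini, Breda, Giordano and Liessi, Sontag
\cite{Sontag} recently proved that a positive equilibrium of a
Michaelis--Menten network, when there is one, attracts all positive solutions.
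For strongly connected, non-degenerate networks, such an equilibrium exists and
is globally asymptotically stable on the closed orthant. We give a short proof
of these results from the Lineweaver--Burk identity and Jensen's inequality. It
uses no Jacobians, matrix measures, Dini derivatives or limit sets, and it
avoids Brouwer's theorem. For positive solutions it gives an estimate whose
exponent is independent of the initial state, and which implies the estimate of
\cite{Sontag}.
\end{abstract}

\section{Introduction}

Blanchini, Breda, Giordano and Liessi \cite{BBGL} considered networks in which
each species decays linearly and is activated or inhibited by others through
Michaelis--Menten terms. They showed that a positive equilibrium is necessarily
unique and locally stable, and asked whether it is globally stable. Sontag
\cite[Theorems 3 and 4]{Sontag} proved that it is, with the Thompson distance
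to the equilibrium,
\[
V(x)\;=\;\max_i\bigl|\log(x_i/\bar x_i)\bigr|,
\]
as a Lyapunov function. His proof bounds the logarithmic gain of each
interaction and examines the Dini derivative of $V$. It then obtains a rate on
each sublevel set from the matrix measure of the Jacobian in logarithmic
coordinates.

This note proves both theorems in full by a shorter route. The idea is to
replace $V$ by $e^V-1$, which is \emph{convex}. Measure each quantity by its
ratio to its value at equilibrium. Then, up to taking reciprocals, the network
does nothing but average: a Michaelis--Menten term averages its input with the
number $1$, a node averages its incoming terms, and linear decay averages over
the past. Applying Jensen's inequality to these three averages gives
\[
e^{V(x(t))}-1\;\le\;e^{-\lambda t}\bigl(e^{V(x(0))}-1\bigr)
\]
for all positive solutions, with one explicit $\lambda>0$. Uniqueness,
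stability, convergence and the rate are all read off from this inequality.

\section{The model}

We keep the notation of \cite{Sontag}. For $n\ge2$, the system is
\begin{equation}
\dot x_i\;=\;-d_ix_i+f_i(x),\qquad
f_i(x)\;:=\;b_i+\sum_{j\to i}h_{ij}(x_j),\qquad i=1,\dots,n,
\label{eq:sys}
\end{equation}
with $d_i>0$ and $b_i\ge0$. The sum runs over the edges into $i$ of a directed
graph without loops. Each edge carries constants $a_{ij},k_{ij}>0$ and one of
the functions
\begin{equation}
h_{ij}(s)=\frac{a_{ij}\,s}{k_{ij}+s}\quad\text{(activation)},\qquad
h_{ij}(s)=\frac{a_{ij}\,k_{ij}}{k_{ij}+s}\quad\text{(inhibition)}.
\label{eq:mm}
\end{equation}
Three hypotheses will appear, the second of which implies the first:
\begin{itemize}\itemsep1pt
\item[(A1)] every node with $b_i=0$ has an incoming edge;
\item[(A2)] the graph is strongly connected;
\item[(A3)] some $b_i$ is positive or some edge is inhibitory (non-degeneracy).
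\end{itemize}
Let $\Rp=[0,\infty)^n$ and $\Rpp=(0,\infty)^n$. Hypothesis (A1) is automatic if
there is an equilibrium in $\Rpp$. We put
\[
P_i(x)\;:=\;\frac{f_i(x)}{d_i},\qquad
q_i(x)\;:=\;b_i+\sum_{j\to i}\frac{h_{ij}(x_j)^2}{a_{ij}} .
\]
Thus equilibria are the solutions of $P(x)=x$. Under (A1) we have
$0<q_i\le f_i$ on $\Rpp$, because $0<h_{ij}(s)<a_{ij}$ for $s>0$.

Setting $h_{ij}(s):=h_{ij}(0)$ for $s<0$ makes $f$ nonnegative and globally
Lipschitz on $\mathbb{R}^n$. So solutions are unique, exist for all time, and
satisfy
\begin{equation}
x_i(t)\;=\;e^{-d_it}x_i(0)+\int_0^te^{-d_i(t-s)}f_i(x(s))\,ds .
\label{eq:voc}
\end{equation}
In particular, $\Rp$ and $\Rpp$ are forward invariant.

To compare positive numbers, and points $x,z\in\Rpp$, we use
\[
\varphi(u)\;:=\;\max\{u,1/u\}-1,\qquad
W(x,z)\;:=\;\max_i\varphi(x_i/z_i).
\]
The function $\varphi$ is convex and nonnegative on $(0,\infty)$, vanishes only
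at $1$, and satisfies $\varphi(1/u)=\varphi(u)$. In terms of Thompson's metric
$\rho(x,z)=\max_i|\log(x_i/z_i)|$ \cite{Thompson}, we have $W=e^{\rho}-1$.

\section{The key identity}

The reciprocal of a Michaelis--Menten function is affine in $1/s$ (activation)
or in $s$ (inhibition). This fact, familiar from the Lineweaver--Burk plot
\cite{LB}, gives the first average.

\begin{lemma}\label{lem:edge}
Let $h$ be of either form in \eqref{eq:mm}, with constants $a,k$. For all
$s,\sigma>0$,
\[
\varphi\Bigl(\frac{h(s)}{h(\sigma)}\Bigr)\;\le\;
\Bigl(1-\frac{h(\sigma)}{a}\Bigr)\,\varphi\Bigl(\frac{s}{\sigma}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\theta:=h(\sigma)/a$, which is $\sigma/(k+\sigma)$ for activation and
$k/(k+\sigma)$ for inhibition. Then
\begin{equation}
\frac{h(\sigma)}{h(s)}\;=\;\theta\cdot1+(1-\theta)\Bigl(\frac{s}{\sigma}\Bigr)^{\mp1},
\label{eq:key}
\end{equation}
with the upper sign for activation. Apply $\varphi$, and use convexity,
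$\varphi(1)=0$ and $\varphi(1/u)=\varphi(u)$.
\end{proof}

The second average is taken over the terms entering a node.

\begin{corollary}\label{cor:node}
Assume \emph{(A1)}. For all $x,z\in\Rpp$ and all $i$,
\begin{equation}
\varphi\Bigl(\frac{f_i(x)}{f_i(z)}\Bigr)\;\le\;
\Bigl(1-\frac{q_i(z)}{f_i(z)}\Bigr)\,W(x,z).
\label{eq:node}
\end{equation}
In particular, $W(P(x),P(z))<W(x,z)$ if $x\ne z$.
\end{corollary}

\begin{proof}
The ratio $f_i(x)/f_i(z)$ is the average of $1$ and the ratios
$h_{ij}(x_j)/h_{ij}(z_j)$, with weights $b_i/f_i(z)$ and $h_{ij}(z_j)/f_i(z)$.
By convexity and Lemma~\ref{lem:edge}, the left side of \eqref{eq:node} is at
most
\[
\sum_{j\to i}\frac{h_{ij}(z_j)}{f_i(z)}\Bigl(1-\frac{h_{ij}(z_j)}{a_{ij}}\Bigr)\,W(x,z),
\]
which equals the right side.
\end{proof}

\section{Positivity and existence of an equilibrium}

\begin{proposition}\label{prop:exist}
Assume \emph{(A2)} and \emph{(A3)}. Then every solution starting in $\Rp$ lies
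in $\Rpp$ for all $t>0$, and there is an equilibrium in $\Rpp$.
\end{proposition}

\begin{proof}
By (A3), some $f_i$ is positive on all of $\Rp$. Call that node $1$, and use
(A2) to number the others in order of their distance from it. Every node $i>1$
then receives an edge from an earlier one, so for all $i$ and all $x\in\Rp$,
\begin{equation}
x_j>0\ \text{ for all }j<i\qquad\Longrightarrow\qquad f_i(x)>0 .
\label{eq:order}
\end{equation}
The first claim follows from \eqref{eq:voc} and \eqref{eq:order} by induction
on $i$. Likewise, \eqref{eq:order} shows that the iterate $P^n$ maps $\Rp$ into
$\Rpp$.

Being bounded, $P$ maps some cube $B=[0,c]^n$ into itself. Hence $K:=P^n(B)$ is
a nonempty compact subset of $\Rpp$ with $P(K)\subseteq K$. As in Edelstein's
argument \cite{Edelstein}, let $\xbar$ minimize $W(P(x),x)$ on $K$. Then
$P(\xbar)=\xbar$, since otherwise the point $P(\xbar)$ would give a smaller
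value, by Corollary~\ref{cor:node}.
\end{proof}

\section{Uniqueness and global convergence}

Parts (a)--(c) of the next result make up \cite[Theorem 3]{Sontag}, and
Theorem~\ref{thm:closed} is \cite[Theorem 4]{Sontag}.

\begin{theorem}[the open orthant]\label{thm:open}
Assume \emph{(A1)}, let $\xbar\in\Rpp$ be an equilibrium, and put
$\lambda:=\min_iq_i(\xbar)/\bar x_i>0$. Every solution starting in $\Rpp$
satisfies
\begin{equation}
W(x(t),\xbar)\;\le\;e^{-\lambda t}\,W(x(0),\xbar),\qquad t\ge0 .
\label{eq:main}
\end{equation}
Consequently, with $V(x):=\rho(x,\xbar)$:
\begin{enumerate}\itemsep1pt
\item[(a)] there is no other equilibrium in $\Rpp$;
\item[(b)] $V$ decreases strictly along every solution starting in
$\Rpp\setminus\{\xbar\}$, so the compact boxes
$K_r:=\{V\le r\}=\prod_i[e^{-r}\bar x_i,e^r\bar x_i]\subset\Rpp$ are forward
invariant;
\item[(c)] every solution starting in $\Rpp$ tends to $\xbar$, and, with
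$r:=V(x(0))$,
\[
V(x(t))\;\le\;e^{-\lambda_rt}\,V(x(0)),\qquad
\lambda_r:=\min_{\xi\in K_r}\min_i\frac{q_i(\xi)}{\xi_i}>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $w(t):=W(x(t),\xbar)$. Dividing \eqref{eq:voc} by
$\bar x_i=f_i(\xbar)/d_i$ gives
\[
\frac{x_i(t)}{\bar x_i}\;=\;e^{-d_it}\,\frac{x_i(0)}{\bar x_i}
+\int_0^td_ie^{-d_i(t-s)}\,\frac{f_i(x(s))}{f_i(\xbar)}\,ds .
\]
This is the third average: the weights $e^{-d_it}$ and
$d_ie^{-d_i(t-s)}\,ds$ have total mass $1$. Since
$\lambda\le d_iq_i(\xbar)/f_i(\xbar)\le d_i$, Jensen's inequality and
\eqref{eq:node} give
\begin{equation}
\varphi\Bigl(\frac{x_i(t)}{\bar x_i}\Bigr)\;\le\;
e^{-d_it}\,w(0)+(d_i-\lambda)\int_0^te^{-d_i(t-s)}\,w(s)\,ds .
\label{eq:linear}
\end{equation}
Fix $T>0$, and let $M$ be the maximum of $e^{\lambda s}w(s)$ on $[0,T]$. Choose
$t\in[0,T]$ and $i$ with $M=e^{\lambda t}\varphi(x_i(t)/\bar x_i)$. Multiplying
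\eqref{eq:linear} by $e^{\lambda t}$ and inserting $w(s)\le Me^{-\lambda s}$,
we get
\[
M\;\le\;\gamma\,w(0)+(1-\gamma)M,\qquad\gamma:=e^{-(d_i-\lambda)t}>0 .
\]
Hence $M\le w(0)$, which proves \eqref{eq:main}.

(a) Apply \eqref{eq:main} to a constant solution.

(b) By uniqueness of solutions, $w$ never vanishes if $x(0)\ne\xbar$. Applying
\eqref{eq:main} from an arbitrary initial time shows that $w$, and so
$V(x(t))=\log(1+w(t))$, is strictly decreasing.

(c) By \eqref{eq:main}, $V(x(t))\le v(t):=\log\bigl(1+e^{-\lambda t}(e^r-1)\bigr)$.
Here $0\le v\le v(0)=r$, so
$\dot v=-\lambda e^{-v}(e^v-1)\le-\lambda e^{-r}v$ and
$v(t)\le r\exp(-\lambda e^{-r}t)$. It remains to see that
$0<\lambda_r\le\lambda e^{-r}$. The first inequality holds by compactness. For
the second, let $i$ attain the minimum defining $\lambda$, and let $\xi\in K_r$
be $\xbar$ with its $i$th coordinate multiplied by $e^r$. As $q_i$ does not
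involve that coordinate, $q_i(\xi)/\xi_i=\lambda e^{-r}$.
\end{proof}

\begin{theorem}[the closed orthant]\label{thm:closed}
Under \emph{(A2)} and \emph{(A3)}, there is a unique equilibrium in $\Rp$. It is
strictly positive and globally asymptotically stable on $\Rp$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:exist}, there is an equilibrium $\xbar\in\Rpp$, and
every solution starting in $\Rp$ enters $\Rpp$. By Theorem~\ref{thm:open},
$\xbar$ is stable and all these solutions tend to it. In particular, no other
point of $\Rp$ is an equilibrium.
\end{proof}

\begin{remark}
The exponent $\lambda$ is the constant that \cite[Theorem 1]{Sontag} obtains for
the \emph{linearized} system from Gershgorin's theorem. It cannot be improved in
general. For the planar example of \cite[Section 5.3]{BBGL},
\[
\dot x_1=-\frac{x_1}{3}+\frac{1}{1+2x_2},\qquad
\dot x_2=-\frac{x_2}{3}+\frac{1}{1+2x_1},
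\]
we have $\xbar=(1,1)$ and $\lambda=1/9$, and the eigenvalues at $\xbar$ are
$-1/9$ and $-5/9$.
\end{remark}

\section{Pairs of trajectories, and delays}

The proof of the main results is complete. The same averaging also gives
\cite[Theorem 2]{Sontag}, which we did not need, and the result on delays whose
proof is sketched in \cite[Theorem 6]{Sontag}.

\begin{proposition}\label{prop:two}
Under \emph{(A1)}, the distance $\rho(x(t),z(t))$ between two distinct solutions
in $\Rpp$ is strictly decreasing.
\end{proposition}

\begin{proof}
Let $w(t):=W(x(t),z(t))$, which is positive by uniqueness of solutions. Fix
$T>0$ and put $M:=\max_{[0,T]}w$. For $0<t\le T$, \eqref{eq:voc} exhibits
$x_i(t)/z_i(t)$ as the average of $x_i(0)/z_i(0)$ and the ratios
$f_i(x(s))/f_i(z(s))$, $0\le s\le t$, with weights $e^{-d_it}z_i(0)/z_i(t)$ and
$e^{-d_i(t-s)}f_i(z(s))\,ds/z_i(t)$. The value of $\varphi$ is at most $M$ at
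the first ratio, and less than $M$ at all the others by \eqref{eq:node}. So
Jensen's inequality gives $w<M$ on $(0,T]$, whence $w(T)<M=w(0)$. The same
applies from any initial time.
\end{proof}

\begin{theorem}[delays]\label{thm:delay}
In \eqref{eq:sys}, replace each $h_{ij}(x_j(t))$ by $h_{ij}(x_j(t-\tau_{ij}))$,
with constants $\tau_{ij}\in[0,\tau]$. Assume \emph{(A1)}, let $\xbar\in\Rpp$ be
an equilibrium, and let $\lambda$ be as in Theorem~\ref{thm:open}. Take $\mu>0$
so small that $(d_i-\lambda)e^{\mu\tau}\le d_i-\mu$ for all $i$. Then, for
continuous initial data with values in $\Rpp$,
\[
W(x(t),\xbar)\;\le\;e^{-\mu t}\max_{-\tau\le s\le0}W(x(s),\xbar),\qquad t\ge0 .
\]
If \emph{(A2)} and \emph{(A3)} hold, $\xbar$ is globally asymptotically stable
for continuous initial data with values in $\Rp$.
\end{theorem}

\begin{proof}
Solutions again exist for all $t\ge0$ and satisfy \eqref{eq:voc} with delayed
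arguments, so nonnegativity and positivity are preserved. For positive data, let
$w(t):=W(x(t),\xbar)$ and $w_0:=\max_{[-\tau,0]}w$. Then \eqref{eq:linear} holds
with $\max_{[s-\tau,s]}w$ in place of $w(s)$. Let $M$ be the maximum of
$e^{\mu s}w(s)$ on $[-\tau,T]$, attained at a time $t$ and an index $i$. If
$t\le0$, then $M\le w_0$. If $t>0$, then, with $\gamma:=e^{-(d_i-\mu)t}$,
\[
M\;\le\;\gamma\,w_0+(d_i-\lambda)e^{\mu\tau}M\int_0^te^{-(d_i-\mu)(t-s)}\,ds
\;\le\;\gamma\,w_0+(1-\gamma)M,
\]
and again $M\le w_0$. This proves the estimate, and with it stability. Under
(A2) and (A3), number the nodes as in Proposition~\ref{prop:exist}. For
nonnegative data, induction using \eqref{eq:order} gives $x_i(t)>0$ for
$t>(i-1)\tau$, so the estimate applies from any initial time greater than
$n\tau$.
\end{proof}

\section{Discussion}

Global stability for cyclic models of gene repression goes back at least to
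Banks and Mahaffy \cite{BM}. Maps that shrink Thompson's metric also arise in
wireless power control, as the two-sided scalable functions of Sung and Leung
\cite{SL}. Global stability of the associated continuous-time laws, with delays,
is studied in \cite{FCJ}. Exponential estimates based on this metric were
obtained by Herzog and Kunstmann \cite{HK} for semilinear equations whose
nonlinearity is a contraction, by Gaubert and Qu \cite{GQ} for order-preserving
flows, and by Piotrowski and Cavalcante \cite{PC} for iterates of positive
concave maps. None of these results is used here.

Our tools are classical. Applying a convex function to ratios that evolve by
averaging is the mechanism of the $H$-theorem for Markov processes
\cite{Morimoto}, and the step from \eqref{eq:linear} to \eqref{eq:main} is a
standard argument of Gronwall--Halanay type \cite{Halanay}. What this note adds
is the observation that \eqref{eq:key} brings Michaelis--Menten networks within
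reach of these tools, once the convex function is chosen to be invariant under
$u\mapsto1/u$.

Finally, we compare with \cite{Sontag}, to which the global stability theorems,
the use of Thompson's metric for this model, and the quantities $q_i$ are due.
The positivity argument in Proposition~\ref{prop:exist} is also a condensed form
of one given there. The factor $1-h(\sigma)/a$ of Lemma~\ref{lem:edge} appears in
that paper as the logarithmic gain at $\sigma$. For $\rho$ it is an
infinitesimal bound, which has to be integrated along segments and controlled on
invariant compact sets. For $e^\rho-1$, the same factor is valid at \emph{every}
distance from $\sigma$. It can therefore be evaluated once, at the equilibrium,
and the problem reduces to the linear inequality \eqref{eq:linear}. This
shortcut uses the special form \eqref{eq:mm}. We do not reprove the extension to
general production terms in \cite[Section 9]{Sontag}, nor the dichotomy for
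degenerate networks in \cite[Theorem 5]{Sontag}, which is deduced there from the
open-orthant theorem by a separate monotone iteration.

\end{document}
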